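# On the Frequentist Optimality of Bayes-Optimal Strategies for Structured Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bandit strategy can be judged by its regret at a fixed parameter, or by its regret averaged over a prior. We show that, in a broad class of models with dependent arms, the exact minimizer of the second criterion is asymptotically optimal for the first. We consider finitely many arms with Gaussian rewards of known variance. The means are linear in a parameter ranging over an open, piecewise convex set, and the prior is a Gaussian reweighted by a piecewise Lipschitz factor, bounded above and below on that set. The Bayes-optimal strategy then attains the Graves–Lai lower bound at every parameter with a unique best arm whose mean avoids an explicit finite set. For linear bandits with a Gaussian prior, this set is contained in $\{0\}$. It is empty if the model has an intercept, and also for Gaussian priors conditioned on a unimodal or Lipschitz structure. Full support of the prior is not enough: with a spike-and-slab prior, we exhibit three-armed problems in which the regret of the Bayes-optimal strategy at a fixed parameter is at least $n^{1/2-\epsilon}$.

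## 1 Introduction

The frequentist and Bayesian approaches to bandit problems each have a notion of optimal strategy. The first asks for the smallest possible growth rate of the regret at each parameter. The second fixes a prior and a horizon, and its optimal strategy is given by dynamic programming. This paper asks whether the second notion implies the first when the rewards of one arm are informative about the others. We begin by describing the two criteria.

The agent faces $K\ge2$ distinct arms $U_1,\dots,U_K$ that span $\mathbb R^d$, with $d\ge2$. The unknown parameter $\theta$ belongs to a known set $\Theta\subset\mathbb R^d$. A draw of arm $j$ yields an independent $\mathcal N(\mu_j(\theta),1)$ reward, where $\mu_j(\theta)=U_j'\theta$. Let $\Delta_j(\theta)=\max_k\mu_k(\theta)-\mu_j(\theta)$, and let $N_t(j)$ be the number of draws of arm $j$ up to time $t$. The regret at horizon $n$ is

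$$R_n(\theta)=\sum_{j=1}^K\Delta_j(\theta)\,\mathbb E_\theta[N_n(j)].$$

Suppose that arm 1 is the unique best arm at $\theta$. The alternatives that drawing this arm cannot rule out form the set

$$\mathrm{Alt}(\theta)=\{\lambda\in\Theta:\ \mu_1(\lambda)=\mu_1(\theta),\ \Delta_1(\lambda)>0\}.$$

For a nonnegative vector $N$, put

$$J(N)=\inf_{\lambda\in\mathrm{Alt}(\theta)}\ \frac12\sum_{j\ne1}N(j)\big(\mu_j(\lambda)-\mu_j(\theta)\big)^2,$$

with $\inf\emptyset=\infty$. Extending the bound of Lai and Robbins [13], Graves and Lai [6] showed that a strategy whose regret is $n^{o(1)}$ at every parameter satisfies

$$\liminf_{n\to\infty}\frac{R_n(\theta)}{\log n}\ \ge\ c^*(\theta):=\inf\Big\{\sum_{j\neq 1}N(j)\Delta_j(\theta):\ J(N)\ge1\Big\}.\tag{1}$$

In the Bayesian approach, $\theta$ is drawn from a prior $\Pi$, and the *Bayes-optimal strategy* minimizes $\int R_n\,d\Pi$. Kaufmann, Cappé and Garivier [8] asked whether this strategy performs well at most parameters, or even at all of them. Their experiments used finite-horizon Gittins indices, which in general only approximate it [14]. They also introduced a simpler quantile rule, Bayes-UCB, and applied it to linear bandits with Gaussian and spike-and-slab priors.

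For independent arms, Bayes-UCB [7, 8] and Thompson sampling [1, 9] are asymptotically optimal in standard one-parameter models. Lai [12] obtained the asymptotic Bayes regret in such models. For the exact Bayes-optimal strategy, the closest published result that we know is due to Lattimore [14]. He proves logarithmic regret for two independent Gaussian arms, without the optimal constant. Bayes optimality does not always carry over to fixed parameters: Komiyama [11] shows that it fails to do so in best-arm identification.

With dependent arms, the solution of (1) may require drawing an arm that is already known to be bad, because it is the cheapest source of information about another arm. Lattimore and Szepesvári [15] showed that optimistic rules can therefore miss $c^*(\theta)$ by an arbitrarily large factor in linear bandits, and argued that Thompson sampling has the same defect. The algorithms of [3, 4, 6, 10, 15] attain the bound by solving the program in (1), either directly or through an online game. We know of no published regret guarantee at a fixed parameter for the Bayes-optimal strategy in these models.

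We show that the Bayes-optimal strategy attains (1) with no tuning or forced exploration. Section 2 describes the strategy and our assumptions, which cover linear, correlated, unimodal and Lipschitz Gaussian bandits. Section 3 states that $R_n(\theta)/\log n\to c^*(\theta)$ whenever the best arm is unique and its mean avoids a finite set. The solution of (1) need not be unique. Section 4 shows that the conclusion can fail for the spike-and-slab prior of [8]. Proofs are given in the appendix.

## 2 The Bayes-optimal strategy

We first specify the models and priors.

**Assumption 1** *The set $\Theta$ is open. Up to a Lebesgue-null set, it is the union of finitely many disjoint open convex sets $\Theta_1,\dots,\Theta_p\subset\Theta$. The prior is $d\Pi=w\,d\gamma_0$, where $\gamma_0=\mathcal N(m_0,\Sigma_0)$ is nondegenerate. The weight $w$ vanishes outside the $\Theta_i$. On each $\Theta_i$ it is Lipschitz and lies between two positive constants.*

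Let $\gamma_t$ be the posterior that the prior $\gamma_0$ would give after $t$ rounds. It is Gaussian, with mean $m_t$ and precision $P(N_t)$, where

$$P(N)=\Sigma_0^{-1}+\sum_jN(j)U_jU_j'.$$

The actual posterior is proportional to $w\,d\gamma_t$. Minimizing $\int R_n\,d\Pi$ therefore amounts to minimizing the cumulated loss $w\Delta_j$ under the prior $\gamma_0$. Algorithm 1 does this by backward induction.

**Algorithm 1** Bayes-optimal strategy for horizon $n$

1. Set $W(m,N)=0$ when $\sum_jN(j)=n$.
2. For smaller counts, let $\gamma=\mathcal N(m,P(N)^{-1})$ and set
$$W_j(m,N)=\int w\Delta_j\,d\gamma+\mathbb E\big[W(m^+,N+e_j)\big],\qquad W=\min_jW_j.$$
Here $m^+$ is the updated mean after a reward of arm $j$ drawn from its predictive law under $\gamma$.
3. At round $t+1$, draw an arm that minimizes $W_j(m_t,N_t)$.

Our results hold for any rule for breaking ties in Step 3.

The exceptional values are determined by the geometry of the model. A *cell* is a nonempty set of the form $\Theta_i\cap\{\lambda:\text{arm }k\text{ is the unique best arm at }\lambda\}$. Cells are open and convex. The *critical values* of arm $j$ are the finite endpoints of the intervals $\mu_j(A)$, where $A$ ranges over the cells. There are finitely many of them.

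**Definition 1** *A parameter $\theta\in\Theta$ is regular if it has a unique best arm $j$ and $\mu_j(\theta)$ is not a critical value of arm $j$.*

Consider first the linear bandit with a Gaussian prior, for which $\Theta=\mathbb R^d$ and $w=1$. The cells are cones, so the only possible critical value is $0$. Every parameter with a unique best arm and a nonzero optimal mean is thus regular.

Next, suppose that some vector $e$ satisfies $U_j'e=1$ for all $j$, and that each $\Theta_i$ is invariant under translation along $e$. Then $\mu_j(A)=\mathbb R$ for every cell, and every $\theta\in\Theta$ with a unique best arm is regular. This applies to linear bandits with an intercept. When the arms are the canonical basis of $\mathbb R^K$, it also applies to the following priors:

- any nondegenerate correlated Gaussian prior, such as a Gaussian process on a finite set;
- such a prior conditioned on unimodality, that is, on $\theta_1<\dots<\theta_k>\dots>\theta_K$ for some $k$;
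- such a prior conditioned on Lipschitz constraints $|\theta_i-\theta_j|<a_{ij}$.

Assumption 1 also covers the uniform prior on any bounded open convex set.

## 3 Analysis of the Bayes-optimal strategy

From now on, $R_n(\theta)$ is the regret of the Bayes-optimal strategy for horizon $n$.

**Theorem 1** *Under Assumption 1, $R_n(\theta)=O((\log n)^{K+2})$ for every $\theta\in\Theta$ with a unique best arm. If $\theta$ is regular, then*

$$\lim_{n\to\infty}\frac{R_n(\theta)}{\log n}=c^*(\theta).$$

A direct comparison of Bayes regrets cannot give this result. Even for independent arms, the Bayes regret has order $\log^2n$ and is dominated by near ties [12]. We use instead a comparison in which the contribution of distant parameters cancels.

Call a *trial* any procedure that draws arms and may, at some point before the horizon, *abort*. Under a parameter $\lambda$, let $p(\lambda)$ be the probability that it never aborts. Let $\kappa(\lambda)$ be its expected regret up to the abort or the horizon.

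**Lemma 1** *Let $\nu$ be a finite measure on $\mathbb R^d$ with a finite first moment. Consider a strategy whose regret $r(\lambda)$ minimizes $\int r\,d\nu$ to within $1$. Then every trial satisfies*

$$\int p\,r\,d\nu\le1+\int\kappa\,d\nu.$$

Our trials check that the parameter is close to $\theta$ and then commit to the best arm of $\theta$, in the spirit of the testing phases of [6, 15]. Lemma 1 then bounds local averages of the regret.

To reach the single point $\theta$, we apply the lemma after every history. Parameters within one posterior standard deviation of $\theta$ remain statistically close to $\theta$ until some count doubles. However, there are of order $\log n$ doublings, so even a constant error at each of them would change the limit.

We therefore split the game at a time $T$ with $\log T\approx(\log\log n)^6$. Before $T$ there are few doublings, and each causes an error of a power of $\log n$ smaller than one. After $T$, we show that the strategy is almost exactly optimal for an agent who has been told the true mean of the best arm. For that agent, draws of the best arm carry no information, and their doublings can be ignored.

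## 4 Sparse linear bandits

Under the spike-and-slab prior used in [8], the coordinates of $\theta$ are independent. Each equals $0$ with a fixed probability in $(0,1)$ and is otherwise a centered Gaussian variable. This prior dominates a multiple of a nondegenerate Gaussian law, but it has singular components and violates Assumption 1.

**Theorem 2** *Let $b>2$, and consider the arms $U_1=(1,1,0)$, $U_2=(0,0,b)$ and $U_3=(1,-1,1)$ with a spike-and-slab prior on $\mathbb R^3$. For every $\beta<1/2-1/b$, there is a parameter $\theta$ with a unique best arm at which the Bayes-optimal strategy satisfies $R_n(\theta)\ge n^\beta$ for all large $n$.*

If $\mu_1(\theta)=0$, then $n$ draws of arm 1 produce a Bayes factor of order $\sqrt n$ in favor of $\theta_1=\theta_2=0$. In that submodel arm 2 determines the mean of arm 3, so the strategy explores arm 3 too little. With the same arms and a Gaussian prior, Theorem 1 gives the optimal constant at every parameter with a unique best arm.

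## 5 Conclusion

In the Gaussian models of Assumption 1, minimizing the Bayes regret yields the optimal frequentist constant at every regular parameter. This includes linear bandits in which optimism is far from optimal. The spike-and-slab example shows that a prior of full support can still lead to polynomial regret at some parameters.

Theorem 1 is asymptotic, for a fixed finite set of arms. It does not cover ties for the best arm, and it does not identify the constant at critical values. We also make no claim about the cost of computing the strategy. Non-Gaussian rewards, and tractable approximations that keep the optimal constant, are left open.

## A Proof of Lemma 1

Run the trial. If it aborts, discard its observations and start the given strategy, stopping at the horizon. Since gaps are nonnegative, this combined strategy has regret at most $\kappa+(1-p)r$. Hence

$$\int r\,d\nu\le1+\int\big(\kappa+(1-p)r\big)\,d\nu.$$

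All the integrals are finite, and rearranging gives the result. □

## B Proof of Theorem 1

Fix $\theta\in\Theta$ whose unique best arm is arm 1. We set $w=0$ outside the cells, which does not change $\Pi$. Let

$$L=\log n,\qquad \ell=\log L,\qquad H=\exp(\ell^5),\qquad T=\lceil\exp(\ell^6)\rceil.$$

Every fixed power of $L$, $H$ or $e^{\ell^4}$ is $T^{o(1)}$. Throughout, $n$ is large. The positive constants $c,C$ may change from line to line, and depend only on the arms, the prior and $\theta$. All asymptotic estimates are uniform over the histories considered.

Write $\Delta_j=\Delta_j(\theta)$ outside integrals, and put

$$\delta_j(\lambda)=\mu_j(\lambda)-\mu_j(\theta),\qquad x_0=\mu_1(\theta),\qquad V_x=\{\lambda:\mu_1(\lambda)=x\}.$$

We use the norms $|\lambda|=\max_j|\mu_j(\lambda)|$ and $\|v\|_N=(v'P(N)v)^{1/2}$. Balls $B(\lambda,u)$ refer to the first norm. Note that $\Delta_j(\lambda)\le2|\lambda|$ and $|v|\le C\|v\|_N$. Finally, let

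$$\langle N,\Delta\rangle=\sum_jN(j)\Delta_j,\qquad D(N)=\sum_{j\ne1}N(j),\qquad D_t=D(N_t).$$

**States and runs.** A *state* at time $t$ consists of counts $N$ summing to $t$, a Gaussian law $\gamma$, and a *continuation*, which is a strategy for the remaining $n-t$ rounds. The law $\gamma$ has density proportional to $\exp(-\|\lambda-m\|_N^2/2)$ on an affine space $V$ that contains $m$. Either $V=\mathbb R^d$, or $\theta$ is regular and $V=V_{x_0}$. In the second case the state is called *revealed*.

The *score* of a state is $z=\|m-\theta\|_N$. We have $\int|\lambda|\,d\gamma\le C(1+z)$. Conditioning on $V_{x_0}$ replaces $m$ by its $\|\cdot\|_N$-projection on $V_{x_0}$, and so does not increase the score.

The *risk* under $\gamma$ of a strategy with regret $r(\lambda)$ is $\int wr\,d\gamma$. A state is *near-optimal* if the risk of its continuation is within $1$ of the minimum.

Divide time into *phases*. A phase ends at times $T$ and $n$, and whenever a draw of an arm $j$ makes $N_t(j)+1$ a power of two. For $s\geq2$, there are at most $C\log s$ phases up to time $s$.

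We realize the rewards of each arm as an i.i.d. sequence under $\mathbb P_\theta$. A *run* is an adapted sequence of states, from time $0$ to a stopping time $\sigma$, with three properties at each $t<\sigma$:

- The state is near-optimal.
- Its law is the update of $\gamma_0$ by the first $N_t(j)$ rewards of each arm $j$, conditioned on $V_{x_0}$ if the state is revealed.
- Until the phase ends or $\sigma$ is reached, the draws are made by the continuation, with rewards independent of the past.

The Bayes-optimal strategy defines a run with $\sigma=n$.

**Three elementary bounds.** From a state with counts $N$, arm $j$ is drawn at most $N(j)+1$ more times in the current phase. The sum of the $\delta_j(\lambda)^2$ over these draws is thus at most $C\|\lambda-\theta\|_N^2$. The second moment of the likelihood ratio is at most the exponential of this bound. By Cauchy–Schwarz, every event $G$ determined by the continuation during the phase satisfies

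$$\mathbb P_\theta(G)^2\le\mathbb P_\lambda(G)\exp\big(C\|\lambda-\theta\|_N^2\big).\tag{2}$$

A *test* with sizes $(n_j)$ and tolerance $\varepsilon$ draws each arm $j$ exactly $n_j$ times. It aborts unless each empirical mean is within $\varepsilon$ of $\mu_j(\theta)$. Its probability $\psi(\lambda)$ of passing satisfies

$$\psi(\lambda)\le\exp\Big(-\tfrac12\sum_jn_j(|\delta_j(\lambda)|-\varepsilon)_+^2\Big),\qquad 1-\psi\le2\sum_je^{-n_j\varepsilon^2/8}\ \text{ on }B(\theta,\varepsilon/2).\tag{3}$$

Let $S_{j,k}$ be the centered sum of the first $k$ rewards of arm $j$, and let

$$Z_s^2=\|m_0-\theta\|_0^2+\sum_j\max_{1\le k\le s}S_{j,k}^2/k.$$

Before any conditioning, $P(N)(m-\theta)=\Sigma_0^{-1}(m_0-\theta)+\sum_jS_{j,N(j)}U_j$. By Cauchy–Schwarz, the score is at most $Z_s$ whenever all counts are at most $s$.

We bound $Z_s$ by peeling, as in [5]. For $y\ge1$, apply the Gaussian maximal inequality on geometric blocks of ratio $1+1/y$. This gives

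$$\mathbb P_\theta\big(\max_{k\le s}S_{j,k}^2/k\ge y\big)\le Cy(\log s)e^{-y/2}.$$

The $K$ maxima are independent. A Chernoff bound with parameter $(1-1/k)/2$ therefore gives

$$\mathbb P_\theta(Z_s^2\ge k-1)\le C(k^2\log s)^Ke^{-k/2}\qquad(k\ge1,\ s\ge2).\tag{4}$$

**A first bound on the suboptimal draws.** The next lemma turns a bound valid within one phase into a bound along a run.

**Lemma 2** *Consider a run with $\sigma\le s$, a stopping time $\tau\le\sigma$, and a nondecreasing adapted process $X$ with increments at most $y$. Suppose that from each state with $t<\tau$, the probability that $X$ gains at least $y$ in the rest of the phase is at most $1/2$. Then $X_\tau-X_0\le2y\xi$, where $\xi$ is stochastically dominated by a sum of $\lceil C\log s\rceil$ independent geometric variables of parameter $1/2$.*

**Proof of Lemma 2** Cut $[0,\tau]$ into blocks. End a block when $X$ has gained at least $y$, when the phase ends, or when $\tau$ is reached. The gain in a block is at most $2y$. With conditional probability at least $1/2$, a block reaches the end of its phase or $\tau$, and this can happen at most $C\log s$ times. Take $\xi$ to be the number of blocks. □

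**Lemma 3** *For every run with $\sigma\le s$, where $s\ge2$, and every $z\ge0$,*

$$\mathbb E_\theta\big[D_\sigma\mathbb 1_{\{Z_s\ge z\}}\big]\le CL(\log s)^{K+1}e^{-cz},\qquad \mathbb E_\theta\big[D_\sigma^2\mathbb 1_{\{Z_s\le z\}}\big]\le CL^2(\log s)^2e^{z^2}.$$

**Proof of Lemma 3** Consider a near-optimal state with score $z'$, and let $r$ be the regret of its continuation. Fix $\varepsilon<\min_{j\ne1}\Delta_j/4$ with $B(\theta,\varepsilon)\subset\Theta$.

Use the trial that performs a test with sizes $\lceil2L/\varepsilon^2\rceil$ and tolerance $\varepsilon$, and then draws arm 1 until the horizon. If $\Delta_1(\lambda)>0$, then $|\lambda-\theta|>2\varepsilon$, and the test is passed with probability at most $1/n$. Hence $\kappa(\lambda)\le CL|\lambda|$. Also $p\ge1/2$ on $B(\theta,\varepsilon/2)$. Both bounds remain true if the horizon interrupts the test.

The weight $w$ is bounded below $\gamma$-almost everywhere on this ball. For revealed states, this follows from Lemma 4(i) below. Lemma 1 gives

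$$\int_{B(\theta,\varepsilon/2)}r\,d\gamma\le CL(1+z').$$

For a small constant $\rho$, the set $E=\{\lambda\in V:\|\lambda-\theta\|_N\le\rho\}$ lies in $B(\theta,\varepsilon/2)$. On a fixed fraction of its volume, $\|\lambda-m\|_N^2\le z'^2-\rho z'+\rho^2$. Therefore $\gamma(E)\ge c\exp(-z'^2/2+\rho z'/2)$.

Suppose that, with $\mathbb P_\theta$-probability above $1/2$, the continuation makes at least $y$ draws of arms $j\ne1$ in the current phase. By (2), $r\ge cy$ on $E$. It follows that

$$y\le CL\exp(z'^2/2-cz').$$

Apply Lemma 2 to $D_t$, stopping when the squared score first reaches $k$. We obtain

$$D_\sigma\le CLe^{k/2-c\sqrt k}\,\xi_k\quad\text{on }\{Z_s^2<k\}.$$

Taking $k=\lfloor z^2\rfloor+1$ proves the second claim.

The exponential tail of $\xi_k$ gives $\mathbb E_\theta[\xi_k\mathbb 1_G]\le C(k+\log s)\mathbb P_\theta(G)+e^{-k}$ for every event $G$. Combining this with (4),

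$$\mathbb E_\theta\big[D_\sigma\mathbb 1_{\{k-1\le Z_s^2<k\}}\big]\le CL(\log s)^{K+1}k^{2K+1}e^{-c\sqrt k}.$$

Summing over integers $k>z^2$ proves the first claim. □

With $s=n$ and $z=0$, Lemma 3 proves the first assertion of Theorem 1. From now on $\theta$ is regular.

**Geometry of the cells.** A cell is *rival* if arm 1 is not its best arm.

**Lemma 4** *There are constants $u_0,C_0>0$ with the following properties.*

*(i) The cells cover $\Theta\cap V_{x_0}$ up to a null subset of $V_{x_0}$. The points of $\mathrm{Alt}(\theta)$ that lie in cells are dense in $\mathrm{Alt}(\theta)$.*

*(ii) Let $0<u\le u_0$ and $x,x'\in[x_0-u,x_0+u]$, and let the cell $A$ meet $V_x$. There is a homothety $S$ of ratio $1-C_0u$ that maps $A\cap V_x$ into $A\cap V_{x'}$. For $\lambda\in A\cap V_x$, it satisfies $B(S\lambda,u)\subset A$ and*

$$|S\lambda-\lambda|\le Cu(1+|\lambda|),\qquad |\delta_j(S\lambda)|\le|\delta_j(\lambda)|+Cu,\qquad \Delta_j(S\lambda)\ge(1-C_0u)\Delta_j(\lambda).$$

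*If $A$ is rival, then $\Delta_1(\cdot)\ge cu$ on $B(S\lambda,u/2)$.*

*(iii) Let $V=\mathbb R^d$, or $V=V_x$ with $|x-x_0|\le u_0$. For $g>0$, the points $\lambda\in V$ that lie in cells and satisfy $|\lambda|\le L$ and $0<\Delta_j(\lambda)\le g$ have volume at most $CgL^d$ in $V$.*

**Proof of Lemma 4** By regularity, we can choose $u_0$ so that each interval $\mu_1(A)$ either contains $[x_0-2u_0,x_0+2u_0]$ or is disjoint from it.

(i) Each $\lambda\in\Theta\cap V_{x_0}$ lies in the closure of a cell $A$, which must then meet $V_{x_0}$. By convexity, $\lambda$ lies in the closure of $A\cap V_{x_0}$. The relative boundary of this convex set is null. If $\lambda\in\mathrm{Alt}(\theta)$, then $A$ is rival.

(ii) Fix $q_A\in A\cap V_{x_0}$, a radius $\rho$ with $B(q_A,2\rho)\subset A$, and a vector $e$ with $\mu_1(e)=1$. Put

$$q=q_A+\Big(\frac{x'-x}{C_0u}+x-x_0\Big)e,\qquad S\lambda=(1-C_0u)\lambda+C_0u\,q.$$

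Then $\mu_1(S\lambda)=x'$. Choose $C_0\ge1/\rho$ large and then $u_0$ small, so that $C_0u_0<1$ and $|q-q_A|\le\rho$. Convexity gives $B(S\lambda,C_0u\rho)\subset A$. The inequalities follow because $q$ is bounded and each gap is linear and nonnegative on $A$. On a rival cell, the gap of arm 1 also has a nonzero gradient, which gives the last claim.

(iii) On a cell, a gap that is not identically zero is linear and positive. If it is not constant along $V$, the set in question lies in a slab of width $Cg$. Otherwise $V=V_x$, and the gap is a linear function of $x$ that is positive on $[x_0-2u_0,x_0+2u_0]$. It is then bounded below, and the claim is immediate. □

If a Gaussian law has a mean of norm $O(\ell^2)$ and covariance at most $\Sigma_0$, the region $|\lambda|>L$ contributes at most $ne^{-cL^2}$ to any risk. We call such terms *negligible*.

The UCB algorithm for horizon $n$ draws an arm with gap $g>0$ at most $3+16L/g^2$ times in expectation [16, proof of Theorem 7.1]. Its regret over at most $n$ rounds is thus bounded by

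$$h(\lambda)=C\sum_j\Big(\Delta_j(\lambda)+\min\{n\Delta_j(\lambda),L/\Delta_j(\lambda)\}\Big).$$

Summing Lemma 4(iii) over dyadic values of $g$ gives, for the spaces $V$ considered there,

$$\int_{V\cap\{|\lambda|\le L\}}wh\,d\lambda\le L^C.\tag{5}$$

In particular, the Bayes regret is at most $L^C$. Moreover, a near-optimal state with $t\le2T$ and score at most $\ell^2$ has risk at most $T^C$.

**Study of the first $2T$ rounds.** We follow the cost of the cheapest sufficient exploration that is compatible with the draws already made:

$$\Gamma(N)=\inf\{\langle N',\Delta\rangle:\ N'\ge N,\ J(N')\ge L\}.$$

The function $\Gamma$ is nondecreasing and has bounded increments. Every alternative satisfies $\max_{j\ne1}|\delta_j|\ge c$, so $c^*(\theta)$ is finite. We also have

$$\Gamma(0)=c^*(\theta)L,\qquad 0\le\Gamma(N)-\langle N,\Delta\rangle\le\Gamma(0).$$

Set

$$a=\frac1{2d+6},\qquad \eta=L^{-a},\qquad \Lambda=L^{1+a/4},\qquad M=\lceil L^{1-a/2}\rceil,\qquad y=L^{1-a/4}.$$

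Then $\eta L=o(M)$, and each of $\eta\sqrt\Lambda$, $\sqrt{L/M}$ and $\ell$ is $o(M/\sqrt L)$.

**Lemma 5** *Consider a near-optimal state with $t\le2T$, $z\le\ell^{1/3}$ and $D(N)\le\Lambda$. Let $G$ be the event that the continuation increases $\Gamma$ by at least $y$ in the current phase. Then $\mathbb P_\theta(G)\le1/2$.*

**Proof of Lemma 5** Put $\Psi=\Gamma(N)-\langle N,\Delta\rangle\le CL$ and $B=B(\theta,2\eta)$. Let $r$ be the regret of the continuation and $\bar N$ the final counts.

*Step 1: the continuation explores enough.* Let

$$F=\{D(\bar N)\le2\Lambda,\ J(\bar N+M\mathbf 1)<L\}.$$

We claim that

$$\int_B\mathbb P_\lambda(F)\,d\gamma(\lambda)\le1/L.\tag{6}$$

Let $\mathbb Q$ be the joint law of $\lambda\sim\gamma$ and the remaining game. Let $\bar\gamma$ be the final posterior under $\mathbb Q$, with mean $\bar m$. A chi-square bound gives $\mathbb Q(\|\lambda-\bar m\|_{\bar N}>\ell)=o(1/L)$. It therefore suffices to show that $\mathbb Q(F')=o(1/L)$, where $F'$ is the event that $F$ holds and some $\lambda_0\in B\cap V$ satisfies $\|\lambda_0-\bar m\|_{\bar N}\le\ell$.

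On $F'$, Lemma 4(i) provides an alternative $\lambda_1$ in a rival cell with $\sum_{j\ne1}(\bar N(j)+M)\delta_j(\lambda_1)^2<2L$. Thus

$$\sum_{j\ne1}\bar N(j)\delta_j(\lambda_1)^2\le2L-cM,\qquad |\lambda_1-\theta|^2\le2L/M.$$

Apply Lemma 4(ii) with $u=2\eta$, $x=x_0$ and $x'=\mu_1(\lambda_0)$, and let $\lambda_2=S\lambda_1\in V$. The points $\lambda_2$ and $\lambda_0$ give the same mean to arm 1. Hence

$$\|\lambda_2-\bar m\|_{\bar N}+1\le\sqrt{2L-cM}+C\eta\sqrt\Lambda+C\sqrt{L/M}+\ell+1\le\sqrt{2L-cM/2}.$$

On the $\|\cdot\|_{\bar N}$-ball of radius $c\eta$ around $\lambda_2$, we have $w\Delta_1\ge c\eta$. Integrating over this ball gives

$$\int w\Delta_1\,d\bar\gamma\ge c\eta^{d+1}e^{cM}/n.$$

On $F'$, the continuation draws arm 1 at least $n/2$ times. Its risk is therefore at least $c\eta^{d+1}e^{cM}\mathbb Q(F')$. This risk is also at most $T^C=e^{o(M)}$, which proves (6).

Outside $F$ there are two cases. If $D(\bar N)>2\Lambda$, then $\langle\bar N-N,\Delta\rangle\ge c\Lambda\ge\Psi+y$. Otherwise $\Gamma(\bar N)\le\langle\bar N,\Delta\rangle+CM$. In both cases,

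$$\langle\bar N-N,\Delta\rangle\ge\Psi+y\mathbb 1_G-CM.$$

On $B$, the gaps are within a factor $1\pm C\eta$ of those of $\theta$. It follows that

$$r(\lambda)\ge\Psi+y\,\mathbb P_\lambda(G)-CM-CL\,\mathbb P_\lambda(F)\qquad(\lambda\in B).\tag{7}$$

*Step 2: a trial that costs about $\Psi$.* Choose $N'$ that attains $\Gamma(N)$ to within $1$. The trial has three stages.

1. Perform a test with sizes $\lceil L^{3a}\rceil$ and tolerance $\eta$.
2. Perform a test with tolerance $4\eta$ and sizes $n_1=\lceil2L/\eta^2\rceil$ and $n_j=\lceil N'(j)-N(j)\rceil+M$ for $j\ne1$.
3. Draw arm 1 until the horizon.

Let $\psi_1,\psi_2$ be the probabilities of passing the two tests. By (3), $\psi_1\ge1/2$ on $B(\theta,\eta/2)$ and $\psi_1\le e^{-L^a/2}$ outside $B$. Also $\psi_2\ge1-1/L$ on $B$.

The first test costs at most $CL^{3a}|\lambda|$. The second, if reached, costs at most $\Psi+CM$ on $B$ and at most $CL^2|\lambda|$ elsewhere. For the third stage, we claim that

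$$n\int w\psi_2\Delta_1\,d\gamma\le C(1+z).\tag{8}$$

Let $\lambda$ lie in a rival cell. If $|\delta_1(\lambda)|>5\eta$, then $\psi_2(\lambda)\le1/n$. Otherwise, Lemma 4(ii) gives an alternative $S\lambda$ with $|\delta_j(S\lambda)|\le(|\delta_j(\lambda)|-4\eta)_++C\eta$. By the choice of the sizes,

$$\sum_{j\ne1}(N(j)+n_j)\,\delta_j(S\lambda)^2\ge2L+cM.$$

The weights in this sum add up to at most $C\Lambda$. Since $\eta\sqrt\Lambda=o(M/\sqrt L)$, the triangle inequality yields

$$\|\lambda-\theta\|_N^2+\sum_jn_j(|\delta_j(\lambda)|-4\eta)_+^2\ge2L+cM.$$

Using (3) and $\eta L=o(M)$, we get

$$\psi_2(\lambda)\le\psi_2(\lambda)^{1-\eta}\le n^{-1}e^{-cM}\exp\big(\tfrac{1-\eta}2\|\lambda-\theta\|_N^2\big).$$

The $\gamma$-integral of $|\lambda|$ times the last exponential is at most $\eta^{-C}e^{C(1+z^2)/\eta}=e^{o(M)}$. This proves (8).

*Step 3: comparison.* Lemma 1 now gives

$$\int_Bw\psi_1\psi_2\,r\,d\gamma\le CL^{3a}(1+z)+(\Psi+CM)\int_Bw\psi_1\,d\gamma.$$

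Insert (7), (6) and $\psi_2\ge1-1/L$. The terms in $\Psi$ cancel, leaving

$$y\int_Bw\psi_1\,\mathbb P_\lambda(G)\,d\gamma\le CL^{3a}(1+z)+CM\gamma(B).$$

Suppose that $\mathbb P_\theta(G)>1/2$. By (2), the integrand is bounded below almost everywhere on

$$E=\{\lambda\in V:\ \|\lambda-\theta\|_N\le1,\ |\lambda-\theta|\le\eta/2\}.$$

Let $s_i$ be the standard deviations of $\gamma$ along its principal axes in $V$, and put $v=\prod_i\min(1,\eta/s_i)\ge c\eta^d$. Then $\gamma(B)\le Cv$. The set $E$ contains a box with sides $c\min(s_i,\eta)$, so $\gamma(E)\ge cv\,e^{-(z+1)^2/2}=vL^{-o(1)}$. Therefore

$$y\le L^{o(1)}\big(L^{3a}\eta^{-d}+M\big)=L^{o(1)}\big(L^{1/2}+M\big).$$

This contradicts the definition of $y$. □

Now consider a run with $\sigma\le2T$. Let $\tau$ be the first time at which the score exceeds $\ell^{1/3}$ or $D_t>\Lambda$, capped at $\sigma$. Lemmas 2 and 5 give

$$\mathbb E_\theta\langle N_\tau,\Delta\rangle\le\mathbb E_\theta\Gamma(N_\tau)\le c^*(\theta)L+Cy\log T.$$

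If $\tau<\sigma$, then $Z_{2T}>\ell^{1/3}$ or $D_\sigma>\Lambda$. By Lemma 3,

$$\mathbb E_\theta\big[D_\sigma\mathbb 1_{\{\tau<\sigma\}}\big]\le CL\ell^Ce^{-c\ell^{1/3}}+L^{2+o(1)}/\Lambda=o(L).$$

Thus every run with $\sigma\le2T$ satisfies

$$\mathbb E_\theta\langle N_\sigma,\Delta\rangle\le c^*(\theta)L+o(L).\tag{9}$$

**Study of the later rounds.** We now reduce the whole game to a short run. In the next statement, $D_n$ refers to the Bayes-optimal strategy.

**Lemma 6** *There are a run with $\sigma\le2T$ and an event of $\mathbb P_\theta$-probability at most $T^{-c}$ with the following property. Outside this event, if $Z_n\le\ell^2$ and $D_n\le H$, then the run draws each arm $j\ne1$ as often as the Bayes-optimal strategy does in all $n$ rounds.*

**Proof of Lemma 6**

*Step 1: the history at time $T$.* Call this history *good* if its score is at most $\ell^2$, $D_T\le H$, and $\int w\Delta_1\,d\gamma_T\le T^{-1/4}$.

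Under the joint law $\mathbb Q$ with prior $\gamma_0$, the Bayes regret dominates $\mathbb E_{\mathbb Q}[N_T(1)\int w\Delta_1\,d\gamma_T]$. This expectation is therefore at most $L^C$. On $\{D_T\le H\}$, we have $N_T(1)\ge T/2$. On the same event, the likelihood ratio of the history is

$$\frac{d\mathbb P_\theta}{d\mathbb Q}=\frac{d\gamma_T}{d\gamma_0}(\theta)\le C\det P(N_T)^{1/2}\le T^{1/2+o(1)}.$$

By Markov's inequality, the $\mathbb P_\theta$-probability that $D_T\le H$ while the third condition fails is at most $T^{-1/4+o(1)}$.

Fix a good history and write $N=N_T$. Let $\gamma^x$ be $\gamma_T$ conditioned on $V_x$. Its density is proportional to $\exp(-\|\lambda-m^x\|_N^2/2)$. The normalizing factor does not depend on $x$ and lies between $c$ and $CH^{d/2}$. For vectors $v$ with $\mu_1(v)=0$, we have $\|v\|_N^2\le CH|v|^2$.

Moreover, $m^x=m^{x_0}+(x-x_0)e$, where $e$ minimizes $\|e\|_N$ subject to $\mu_1(e)=1$. The contribution of arm 1 to this norm is constant under the constraint, so $|e|\le C\sqrt H$.

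We call $\{x:|x-x_0|\le T^{-2/5}\}$ the *window*. For $x$ in the window, $|m^x|\le C\ell^2$.

*Step 2: stability in $x$.* A strategy for the remaining rounds is *blind* if it ignores the rewards of arm 1. Its *cut* is the round, if any, of its $\lceil T^{1/10}\rceil$-th further draw of an arm other than 1. Let $\rho_x(\pi)$ be the risk of $\pi$ under $\gamma^x$, counting regret only up to and including the cut.

For every blind $\pi$ and all $x,x'$ in the window, we claim that

$$\rho_{x'}(\pi)\ge(1-T^{-1/4})\rho_x(\pi)-1/n.\tag{10}$$

In $\rho_x(\pi)$, discard the region $|\lambda|>L$. Also discard the event that some reward of an arm $j\neq1$, up to the cut, deviates from its mean by more than $L$. Both contributions are negligible.

In each cell, make the change of variables $S$ of Lemma 4(ii), with $u=T^{-2/5}$. The Jacobian is at least $1-Cu$. The weight $w$, the Gaussian density and each gap retain at least a fraction $1-uT^{o(1)}$ of their values. The likelihood of the at most $\lceil T^{1/10}\rceil$ rewards that $\pi$ uses retains at least a fraction $1-CT^{1/10}L^2u$. The product of these factors is at least $1-T^{-3/10+o(1)}$, which proves (10).

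The same change of variables compares the integrals $\int w\Delta_1\,d\gamma^x$. Under $\gamma_T$, the mean of arm 1 lies in the window with probability at least $1/2$. Since the history is good, it follows that

$$\int w\Delta_1\,d\gamma^x\le CT^{-1/4}\quad\text{throughout the window}.\tag{11}$$

*Step 3: what to do after the cut.* Let $\varepsilon=1/(HL^2)$. The *rescue strategy* first draws each arm $\lceil16L/\varepsilon^2\rceil$ times. If some point of a rival cell has all its means within $\varepsilon/2$ of the empirical ones, it then runs UCB. Otherwise it draws arm 1.

Let $O$ be the $\varepsilon$-neighborhood of the rival cells. The empirical means are accurate to $\varepsilon/2$ except with probability $2K/n^2$. For $\lambda$ in a cell, the regret of the rescue is therefore at most $T^{o(1)}|\lambda|+h(\lambda)\mathbb 1_O(\lambda)$.

Let $x$ be in the window, and let $\lambda\in O\cap V_x$ satisfy $|\lambda|\le L$. Apply Lemma 4(ii), with $u=2\varepsilon$, to a nearby point of a rival cell. This gives a ball of radius $\varepsilon$ in $V_x$, within distance $C\varepsilon L$ of $\lambda$, on which $w\Delta_1\ge c\varepsilon$. Between $\lambda$ and this ball, the log-density of $\gamma^x$ varies by at most $CHL^2\varepsilon=C$. By (11), the density at $\lambda$ is at most $C\varepsilon^{-d}T^{-1/4}$. Then (5) gives

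$$\int_Owh\,d\gamma^x\le T^{-1/4+o(1)}.$$

Next we bound the probability of the cut. Put $g=T^{-1/20}$. A point of a cell falls into at least one of three cases.

- All arms $j\ne1$ have gap at least $g$. Reaching the cut then costs at least $gT^{1/10}$.
- Some gap lies in $(0,g)$. By Lemma 4(iii), these points have $\gamma^x$-mass at most $gT^{o(1)}$.
- Arm 1 has gap at least $g$. By (11), these points have mass at most $CT^{-1/4}/g$.

Hence $\int w\,\mathbb P_\lambda(\text{cut})\,d\gamma^x\le T^{-1/20+o(1)}(1+\rho_x(\pi))$. Combining these estimates, running the rescue after the cut of a blind strategy $\pi$ adds a risk of at most

$$T^{-1/20+o(1)}\big(1+\rho_x(\pi)\big).\tag{12}$$

*Step 4: near-optimality at $x_0$.* Let $v^*$ be the minimum of $\rho_{x_0}$ over blind strategies. Under $\gamma^{x_0}$, the rewards of arm 1 are independent of $\lambda$, so every strategy is a randomized blind one. Thus $v^*$ is at most the minimal risk under $\gamma^{x_0}$. By (5), this risk is at most $T^{o(1)}$.

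Let $Y$ be the sequence of rewards of arm 1 that are unused at time $T$. For fixed $Y$, the Bayes-optimal continuation is a blind strategy $\pi_Y$. Let $t_k=(2^k-1)T$, and let $Y^k$ be the first $t_k$ terms of $Y$.

Let $\pi_Y^k$ follow $\pi_Y$ until it has drawn arm 1 another $t_k$ times, and then continue optimally for $\rho_{x_0}$ among blind strategies. The value $v_k=\rho_{x_0}(\pi_Y^k)$ depends only on $Y^k$ and is nondecreasing in $k$. We have $v_0=v^*$, and $v_k=\rho_{x_0}(\pi_Y)$ as soon as $t_k\ge n-T$. This happens for some $k\le2L$.

Now let $\mathbb Q$ be the joint law of $\lambda\sim\gamma_T$ and the unused rewards. Given $Y^k$, the variable $x=\mu_1(\lambda)$ is Gaussian with variance $s_k^2\le2/(2^kT)$. Given $(x,Y)$, the law of $\lambda$ is $\gamma^x$.

Fix $k$ with $t_k<n-T$. Consider a value of $Y^k$ such that

$$v_k\le v^*+1\qquad\text{and}\qquad\big|\mathbb E_{\mathbb Q}[x\mid Y^k]-x_0\big|\le\ell^2s_k.\tag{13}$$

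Then $x$ lies in the window except with conditional probability $\exp(-cT^{1/5})$, whose contribution is negligible.

Modify the Bayes-optimal strategy as follows. If it completes $t_k$ further draws of arm 1 before the cut, switch to $\pi_Y^k$, and use the rescue after the cut. At the switch, $Y^k$ is part of the history. Optimality after that history therefore shows that the modification does not reduce the risk conditionally on $Y^k$. Dropping the regret of the original strategy after the cut gives

$$\mathbb E_{\mathbb Q}\big[\rho_x(\pi_Y)\mid Y^k\big]\le\mathbb E_{\mathbb Q}\big[\rho_x(\pi_Y^k)+\text{risk added by the rescue}\mid Y^k\big].$$

Apply (10) on both sides and (12) on the right. Since $v_k\le T^{o(1)}$ and $v_{k+1}\le\rho_{x_0}(\pi_Y)$, we obtain

$$\mathbb E_{\mathbb Q}\big[v_{k+1}-v_k\mid Y^k\big]\le T^{-1/20+o(1)}.$$

The increment is nonnegative. So the event $G_k=\{v_{k+1}-v_k>T^{-1/40}\}$ has conditional $\mathbb Q$-probability at most $T^{-1/40+o(1)}$.

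This event depends only on the next $2^kT$ terms of $Y$. For $|x-x_0|\le s_k$, the argument for (2) gives $\mathbb P_{x_0}(G_k\mid Y^k)^2\le e^2\,\mathbb P_x(G_k\mid Y^k)$, where $\mathbb P_x$ is the law of $Y$ with mean $x$. By (13), these values of $x$ have conditional probability at least $ce^{-(\ell^2+1)^2/2}=T^{-o(1)}$. Hence

$$\mathbb P_\theta(G_k\mid Y^k)\le T^{-1/80+o(1)}.$$

The second condition in (13) holds whenever $Z_n\le\ell^2$. The first holds as long as no earlier $G_i$ has occurred. Call $Y$ *good* if $\rho_{x_0}(\pi_Y)\le v^*+T^{-1/50}$. A union bound over $k$ shows that the probability that $Z_n\le\ell^2$ and $Y$ is not good is at most $T^{-1/80+o(1)}$.

*Step 5: construction of the run.* Fix a good $Y$. As in the classical one-armed problem [2], draws of an arm with known mean can be postponed.

Let $\hat\pi$ make the draws of arms $j\ne1$ prescribed by $\pi_Y$, in the same order, skipping the draws of arm 1. If it reaches the cut, it runs the rescue. Otherwise it finishes with arm 1, and then has the same final counts as $\pi_Y$. By (12), its risk under $\gamma^{x_0}$ exceeds the minimum by at most $2T^{-1/50}$.

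Let $X_t\ge0$ be the excess risk of the continuation of $\hat\pi$ in the revealed state at time $t\geq T$. By the dynamic programming equations, $X_t$ is a supermartingale when $\lambda\sim\gamma^{x_0}$. Under that law, it ever exceeds $1$ with probability at most $2T^{-1/50}$.

The likelihood ratio of $\mathbb P_\theta$ to that law is the ratio of the current and initial Gaussian densities at $\theta$. As long as at most $H$ draws of arms $j\ne1$ have been made in total, it is at most $CH^{d/2}e^{\ell^4/2}=T^{o(1)}$. So $X_t$ exceeds $1$ during this period with $\mathbb P_\theta$-probability at most $T^{-1/50+o(1)}$.

The run follows the Bayes-optimal strategy up to time $T$, when $Y$ is added to the filtration. It stops there unless both the history and $Y$ are good. If they are, it passes to revealed states and follows $\hat\pi$, using the original reward sequences of the arms $j\ne1$. It stops as soon as one of the following happens:

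- $X_t>1$;
- the total number of draws of arms $j\ne1$ exceeds $H$;
- $\hat\pi$ has no such draw left to make.

The rewards used after $T$ are independent of $Y$, so this is a run. It stops before the cut, and $\sigma\le T+H+1\le2T$. Outside the exceptional events of Steps 1, 4 and 5, it reproduces all the suboptimal draws of the Bayes-optimal strategy whenever $Z_n\le\ell^2$ and $D_n\le H$. □

**Conclusion.** Apply (9) to the run of Lemma 6. This gives

$$R_n(\theta)\le c^*(\theta)L+o(L)+C\,\mathbb E_\theta\big[D_n\mathbb 1_{\{Z_n>\ell^2\}}\big]+\frac CH\,\mathbb E_\theta\big[D_n^2\mathbb 1_{\{Z_n\le\ell^2\}}\big]+CHT^{-c}.$$

By Lemma 3, the two terms with expectations are at most $CL^{K+2}e^{-c\ell^2}$ and $CL^4e^{\ell^4}/H$. Both tend to zero, as does the last term. Hence $\limsup R_n(\theta)/L\le c^*(\theta)$.

The lower bound is the usual change of measure. We recall it because it only requires alternatives with a unique best arm. For any two parameters and any event $G$ determined by the game, the Bretagnolle–Huber inequality and the chain rule [16, Theorem 14.2 and Lemma 15.1] give

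$$\mathbb P_\theta(G^c)+\mathbb P_\lambda(G)\ge\tfrac12\exp\Big(-\tfrac12\sum_j\mathbb E_\theta[N_n(j)]\big(\mu_j(\lambda)-\mu_j(\theta)\big)^2\Big).\tag{14}$$

Take $G=\{N_n(1)>n/2\}$ and an alternative $\lambda$ that lies in a cell. By the first assertion of the theorem, applied at $\theta$ and at $\lambda$, the left side is $O(L^{K+2}/n)$.

Every limit point $N$ of the bounded sequence $(\mathbb E_\theta[N_n(j)]/L)_{j\ne1}$ thus satisfies $\frac12\sum_{j\ne1}N(j)\delta_j(\lambda)^2\ge1$. By Lemma 4(i), $J(N)\ge1$. Therefore $\liminf R_n(\theta)/L\ge c^*(\theta)$. □

## C Proof of Theorem 2

We keep the notation $L$ and $|\cdot|$. The point $\theta^\circ=(0,0,-1)$ has means $(0,-b,-1)$. Fix a small $\eta>0$, independent of $n$. Let $B=B(\theta^\circ,\eta)$ and $E=\{\lambda:\lambda_1=\lambda_2=0\}$. Then $\Pi(B\cap E)\ge c\eta$ and $\Pi(B\setminus E)\le C\eta^2$, and the boundary of $B$ is $\Pi$-null.

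Consider the following trial, whose tests are centered at $\theta^\circ$.

1. Perform a test with sizes $\lceil\sqrt L\rceil$ and tolerance $\eta$.
2. Perform a test with tolerance $2\eta$ and sizes
$$n_1=\lceil2L/\eta^2\rceil,\qquad n_2=\lceil2L/(b-5\eta)^2\rceil,\qquad n_3=\lceil L/(1-5\eta)^2\rceil.$$
3. Draw arm 1. Abort as soon as the sum of the first $k$ rewards of this stage exceeds $\sqrt{6kL}$ in absolute value, for some $k$.

The probability of passing the first test tends to $\mathbb 1_B$, $\Pi$-almost everywhere. By dominated convergence, the two tests contribute at most $(1+2/b+O(\eta))\Pi(B)L+o(L)$ to $\int\kappa\,d\Pi$.

The third stage has a cost only where arm 1 is suboptimal. If $|\mu_1(\lambda)|>3\eta$ or $\mu_2(\lambda)>\mu_1(\lambda)$, then (3) shows that the second test is passed with probability at most $1/n$. These parameters contribute $O(1)$. They include all points of $E$ at which arm 1 is suboptimal.

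The remaining parameters lie outside $E$ and satisfy $\mu_3(\lambda)>\mu_1(\lambda)\ge-3\eta$. They pass the second test with probability at most $n^{-1/2}$. The expected length of the third stage is at most $\min\{n,2+24L/\mu_1(\lambda)^2\}$. Outside $E$, the prior is a finite mixture of Gaussian laws under which $\mu_1$ is nondegenerate. Hence

$$\int_{E^c}|\lambda|\min\{n,2+24L/\mu_1(\lambda)^2\}\,d\Pi=O(\sqrt{nL}).$$

The third stage therefore contributes $O(\sqrt L)$ in total.

At almost every point of $B\cap E$, the probability of never aborting tends to $1$. By Lemma 1, for every large $n$ there is a point $\lambda^{(n)}\in B\cap E$ with

$$R_n(\lambda^{(n)})\le(1+2/b+O(\eta))L.$$

Under $\lambda^{(n)}$, the expected number of draws of arm 3 is thus at most $(1+2/b+O(\eta))L$. That of arm 2 is $O(L)$.

Let $\theta=\big(\frac{1+\eta}2,-\frac{1+\eta}2,-1\big)$. Its means are $(0,-b,\eta)$, so arm 3 is its unique best arm. Arm 1 has mean $0$ under both $\lambda^{(n)}$ and $\theta$. Apply (14) to the pair $(\lambda^{(n)},\theta)$, in this order, with $G=\{N_n(1)>n/2\}$. We obtain

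$$\mathbb P_\theta(G)\ge\tfrac12\,n^{-1/2-1/b-O(\eta)}-O(L/n).$$

Finally, $R_n(\theta)\ge\frac{\eta n}2\mathbb P_\theta(G)$. Choosing $\eta$ small enough gives $R_n(\theta)\ge n^\beta$ for all large $n$. □
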